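# Quantized scrambling in dual-unitary channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which values the tripartite information of a unitary channel can saturate. We consider half-line partitions of an infinite homogeneous brickwork of any dual-unitary gate, a class that contains every four-leg perfect tensor. We show that the tripartite information either diverges or converges to $-\log N$. Here $N$ is an integer, the total quantum dimension of a quantum double model determined by the gate. If it converges, the gate comes from a finite-dimensional Hopf algebra up to one-site symmetries, and the evolution on a ring returns to a product of one-site unitaries in linear time. Perfect tensors can saturate: a Fourier transform on one leg of the qutrit tensor of Hosur, Qi, Roberts and Yoshida freezes the tripartite information at its value for a single tensor.

## 1 Introduction

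A quantum circuit can transport information, and it can also hide information in correlations between distant places. Hosur, Qi, Roberts and Yoshida [1] separated these effects by treating the circuit as a state on its input and output legs. With the input cut into $A,B$ and the output into $C,D$, they measured scrambling by the negativity of
$$I_3=I(A:C)+I(A:D)-I(A:CD).$$
In their network of qutrit perfect tensors, $-I_3$ grows linearly at the maximal rate. They observe that the value for other perfect tensors is not universal. In a footnote they also recall that the same combination of entropies, in a gapped two-dimensional ground state, equals $-\log\mathcal D$, where $\mathcal D$ is the total quantum dimension of the anyons [2].

In this paper, we ask whether that footnote has a dynamical counterpart. If the tripartite information of a channel stops growing, where can it stop? We will answer this for homogeneous circuits of dual-unitary gates [3], which include all four-leg perfect tensors. For half-line partitions of an infinite chain, either $I_3\to-\infty$ or
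$$I_3\longrightarrow-\log\mathcal D,\qquad \mathcal D=\dim H. \tag{1}$$
Here $H$ is a finite-dimensional C\*-Hopf algebra built from the gate, and $\dim H$ is the total quantum dimension of its quantum double model [4]. The gates form continuous families, but the plateaus are discrete.

Next, we will characterize the gates that saturate. Z. Wang [5] showed that finite-dimensional C\*-Hopf algebras give solvable dual-unitary circuits with bounded operator entanglement. We prove the converse, up to one-site symmetries, assuming only that $I_3$ is bounded. It follows that a perfect tensor network with superlinear recurrence time has unbounded $-I_3$.

Finally, we will construct perfect tensors that saturate. Perfect tensors are a benchmark for maximal scrambling [6], and although short revivals at special system sizes are known [1,7], perfection has been thought to exclude local conserved quantities [7, §II A]. Our examples have such quantities.

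The closest mathematical work is Banica's construction of a Hopf algebra from a biunitary matrix [8]. For complex Hadamard matrices he also showed that, if the associated quantum group is finite, a limit of transfer matrix traces recovers its order [9]. Related finiteness theorems for subfactors are due to Sato and Kawahigashi [10]. Those finiteness results start from an algebraic hypothesis, whereas here finiteness must be deduced from an entropy.

In §2 we set up the channels and the algebra that describes them. We state the quantization theorem in §3 and the characterization of saturating gates in §4. The perfect tensor models are in §5, and §6 discusses what remains open. The longer proofs are in the Appendices.

## 2 Dual-unitary channels

Write a two-site gate as $\mathrm{SWAP}\cdot R$, where
$$R=\sum_{k,l=1}^v R_{kl}\otimes|k\rangle\langle l|$$
is a unitary on a right-mover $V=\mathbb C^v$ and a left-mover $W=\mathbb C^v$. The gate is *dual-unitary* if the partial transpose of $R$ is also unitary. It is *perfect* if, in addition, the $R_{kl}$ form an orthonormal basis of operators. All gates below are dual-unitary, and each circuit uses the same gate everywhere.

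### 2.1 Rectangular networks

Cut the input and the output of a brickwork into half-lines, with $A$ and $C$ on the left. A gate can be absorbed into a unitary on one region unless it lies in the future of both $A,B$ and in the past of both $C,D$. What remains is a collection of EPR pairs, which have $I_3=0$, and a rectangle [1,6].

In the rectangle, $m$ right-movers running from $A$ to $D$ cross $n$ left-movers running from $B$ to $C$. For aligned cuts at depth $t$, both $m$ and $n$ are $t/2+O(1)$. Let $R^{m,n}$ be the resulting unitary on $V^{\otimes m}\otimes W^{\otimes n}$. Let $\rho_{m,n}$ be its reduced state on the input and output legs of the right-movers. The single regions and the pairs $AC$ and $CD$ of the rectangle are maximally mixed, so
$$-I_3=E(m,n):=S(\rho_{m,n}).$$
The rank of $\rho_{m,n}$ is the operator Schmidt rank of $R^{m,n}$.

Write $\tau$ for a normalized partial trace. Then $\rho_{m,n}$ is the Choi state of $\Phi_m^n$, where
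$$\Phi_m(f)=\tau_W\big[R^{m,1}(f\otimes1)(R^{m,1})^\dagger\big].$$
This channel is unital, so $\rho_{m,n}$ majorizes $\rho_{m,n+1}$. The same holds with the two directions exchanged. Hence $E$ and all its Rényi versions are nondecreasing in $m$ and $n$.

### 2.2 Lines and charges

Following [8], we regard the gate as a representation. Let $\mathcal Q$ be the universal unital \*-algebra generated by the entries of a $v\times v$ matrix $w$ such that $w$ and $w^T$ are unitary. It is a Hopf \*-algebra [11], with
$$\Delta w_{kl}=\sum_j w_{kj}\otimes w_{jl},\qquad \mathcal S w_{kl}=w_{lk}^*,\qquad \mathcal S^2=\mathrm{id}.$$

A *line* $X$ is a finite-dimensional \*-representation $\pi_X$ of $\mathcal Q$. It is specified by the unitary $R_X=\sum\pi_X(w_{kl})\otimes|k\rangle\langle l|$, and our gate makes $V$ a line. We use three operations:

- The product $XY$ is the tensor product defined by $\Delta$. Thus $R_{V^m}=R^{m,1}$.
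- The conjugate $\bar X$ is given by $\pi_{\bar X}(q)=\pi_X(\mathcal Sq)^T$.
- For $|z|=1$, the line $zX$ has $R_{zX}=zR_X$.

The maximally entangled vector $\Omega$ spans a copy of the trivial line $\mathbf 1$ in both $X\bar X$ and $\bar XX$. This gives Frobenius reciprocity,
$$\mathrm{Hom}(XY,Z)\cong\mathrm{Hom}(Y,\bar XZ)\cong\mathrm{Hom}(X,Z\bar Y).$$

Let $\mathcal Q_0$ be the Hopf \*-subalgebra spanned by monomials with equally many factors $w$ and $w^*$. A *charge* $\gamma$ is an isomorphism class of irreducible finite-dimensional \*-representations of $\mathcal Q_0$, and $d_\gamma$ is its dimension. A *neutral map* is an intertwiner for $\mathcal Q_0$. We write $\subset$ for occurrence as a summand, and define
$$\mathcal F=\{\gamma:\gamma\subset\bar V^mV^m\text{ for some }m\},\qquad N=\sum_{\gamma\in\mathcal F}d_\gamma^2\in\mathbb N\cup\{\infty\}.$$

### 2.3 Examples

**Swap channel.** For $R=1$, only the trivial charge occurs. We have $N=1$ and $E=0$.

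**Ising phases.** Take $R=e^{i\theta Z\otimes Z}$ on qubits, with $\theta/\pi$ irrational. The channel $\Phi_m$ multiplies a coherence between total magnetizations $M,M'$ by $\cos\theta(M-M')$. So $E(m,\infty)$ is the entropy of a binomial distribution, $\frac12\log m+O(1)$.

**Hopf channels.** Let $K$ be a finite-dimensional C\*-Hopf algebra with a \*-representation $\pi$ and a unitary corepresentation $w$, both of dimension $v$. We call $R=\sum\pi(w_{kl})\otimes|k\rangle\langle l|$ a *Hopf gate* [5]. The blocks of $R^{m,n}$ lie in the image of $K$, so its Schmidt rank is at most $\dim K$.

If $\pi$ and $w$ are both regular, we may choose a basis with $w_{11}=1$. Then $\mathcal Q_0$ maps onto $K$, and $\mathcal F$ consists of all irreducible representations of $K$.

## 3 Saturation implies quantization

Our main result is the precise form of (1). It is proved in Appendix A.

**Theorem 1.** *For every dual-unitary gate,*
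$$\lim_{m,n\to\infty}E(m,n)=\log N,$$
*and every Rényi entropy of $\rho_{m,n}$ has the same limit. If $N<\infty$, then $H=\bigoplus_{\gamma\in\mathcal F}M_{d_\gamma}(\mathbb C)$ is a quotient Hopf \*-algebra of $\mathcal Q_0$. In that case every $\rho_{m,n}$ has rank at most $N=\dim H$, and its spectrum tends to the uniform distribution on $N$ points.*

By the last example, every finite-dimensional C\*-Hopf algebra occurs as $H$. Homogeneity is needed, since a single Ising gate in a network of swaps gives a continuum of values.

The integer $N$ also appears in correlators. By the identity of [1], $\mathrm{tr}\,\rho_{m,n}^2$ is the averaged out-of-time-order (OTO) correlator between the incoming right-movers and the outgoing left-movers. This average therefore tends to $1/N$.

When $N=\infty$, we can bound the divergence at a fixed distance behind the light cone.

**Theorem 2.** *If $N=\infty$, there is a constant $c$, depending on the gate, such that for all $m\geq1$*
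$$\lim_{n\to\infty}E(m,n)\ \ge\ \tfrac12\log m-c.$$

The proof is in Appendix B. The Ising example shows that the coefficient $\frac12$ is optimal.

## 4 Saturation implies recurrence

Theorem 1 only controls the neutral algebra $\mathcal Q_0$. In particular, it leaves room for multi-site operators that propagate with irrational phases and prevent exact recurrences. In Appendix C we show that all such phases come from one-site rotations, which gives the following result.

**Theorem 3.** *A dual-unitary gate has bounded $E$ if and only if*
$$R=(u\otimes u')R_0,$$
*where $R_0$ is a Hopf gate and the unitaries $u\otimes1$ and $1\otimes u'$ each commute with $R_0$. If the gate is perfect, $u$ and $u'$ are phases.*

**Corollary.** *If $E$ is bounded, there is an integer $e$ such that, on every ring of even length $L$, the circuit of depth $eL$ is a product of one-site unitaries. For a perfect tensor it is a multiple of the identity.*

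*Proof.* The rotations $u,u'$ commute through the circuit, so it suffices to treat a Hopf gate, with algebra $K$. Etingof and Gelaki [12] proved that a semisimple Hopf algebra over $\mathbb C$ has an exponent $e$ dividing $(\dim K)^3$. That is, the $e$-fold coproduct followed by the $e$-fold product sends each $x$ to $\varepsilon(x)1$. Every corepresentation matrix therefore has $e$-th power $1$. Since $R^{m,n}$ is the image of such a matrix, $(R^{m,n})^e=1$.

Put $L=2m$. Label the movers by $0\le i,j<m$ so that right-mover $i$ meets left-mover $j$ in the layers congruent to $i+j$ modulo $m$. Let $G_-$ and $G_+$ be the ordered products of the crossings with $i+j<m$ and $i+j\ge m$. Then $R^{m,m}=G_+G_-$.

In layers $0,\dots,m-1$, each mover makes its $G_+$ crossings before its $G_-$ crossings, so these layers give $G_-G_+$. After $L$ layers every mover is back at its own site. The evolution is then $(G_-G_+)^2$, which is conjugate to $(R^{m,m})^2$. ∎

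A system is called integrable in [1] if its recurrence time is polynomial in its size. In that sense, every homogeneous perfect tensor network with bounded $I_3$ is integrable.

## 5 Perfect tensor models

A perfect tensor has $E(1,1)=2\log v$, so $N\ge v^2$. We will show that this bound is attained.

### 5.1 A network that scrambles no more than one tensor

Let $v$ be odd and $\omega=e^{2\pi i/v}$. Write $|\hat k\rangle=F|k\rangle=v^{-1/2}\sum_x\omega^{kx}|x\rangle$. Define
$$\Pi|x,y\rangle=|y-x,\ 2x-y\rangle,\qquad R=(1\otimes F)\,\Pi .$$
Any two of $x$, $y$, $y-x$ and $2x-y$ determine the others modulo $v$, so both gates are perfect. For $v=3$, the gate $\mathrm{SWAP}\cdot\Pi$ is exactly the tensor of [1], for which $E=2\min(m,n)\log3$. For $R$, we claim instead that
$$E(m,n)=2\log v\qquad\text{for all }m,n\ge1. \tag{2}$$

Since $\Pi|\hat k,\hat r\rangle=|\widehat{k+2r},\widehat{k+r}\rangle$ and $F|\hat k\rangle=|-k\rangle$, we have
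$$R|x,y\rangle=|y-x\rangle|\widehat{2x-y}\rangle,\qquad R|\hat k,\hat r\rangle=|\widehat{k+2r}\rangle|-k-r\rangle .$$
Let a left-mover $|y\rangle$ cross first $|x\rangle$ and then $|\hat k\rangle$. Label this pair of right-movers by $x$ and $s=k+2x$. The two crossings give
$$(x,s;\,y)\longmapsto(y-x,\ s;\ y-s).$$
So $s$ is a conserved quantity carried by two neighboring right-movers.

Now take $m$ and $n$ even, and group the right-movers into pairs $(x_i,s_i)$. Put $s_{\rm tot}=\sum_is_i$ and $\sigma=y_n-y_{n-1}+\dots-y_1$. A common shift of all the $y_j$ preserves $\sigma$. The whole rectangle therefore acts as
$$x_i\mapsto x_i+\sigma,\qquad s_i\mapsto s_i,\qquad y_j\mapsto y_j-s_{\rm tot}. \tag{3}$$
This is a sum of $v^2$ product operators, one for each value of $(s_{\rm tot},\sigma)$. Hence $E\le2\log v$ for even sizes, and monotonicity gives (2).

The network still has a butterfly effect. By (3), a unit shift of one incoming $y_j$ shifts every $x_i$ by $\pm1$ and every $k_i$ by $\mp2$. The operator $\omega^{y_j}$ acquires a factor $\omega^{2x_i+k_i}$ on every pair. Thus each non-identity Pauli operator on that input evolves into one that acts nontrivially on all $m$ outgoing right-movers. The corresponding one-site OTO averages all take their minimal value $v^{-2}$.

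This is consistent with [1], which relates OTO averages and $I_3$ for the same regions. It shows that the implication does not pass from single sites to half-lines. A similar separation between OTO decay and local operator entanglement was found in [13].

### 5.2 Rotating the tensor

It was suggested in [1] that a non-Clifford rotation about the $Z$ axis should make a stabilizer network more chaotic. We can follow the effect of such a rotation on $I_3$ in an example with $v=4$. For $x,y\in\mathbb F_2^2$, let
$$R_0|x,y\rangle=|\mu x+y,\ x+\nu y\rangle,\qquad \mu=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad \nu=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
Here $\mu^2=\nu^2=\mu\nu+\nu\mu=1$. The gate is perfect because $\mu$, $\nu$ and $\mu\nu+1$ are invertible. So is $R_\theta=R_0(e^{i\theta Z}\otimes1)$, where $Z$ acts on the first bit of $x$.

We claim that $N$ is finite exactly when $\theta/\pi$ is rational, and that otherwise
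$$\tfrac12\log m-O(1)\ \le\ E(m,\infty)\ \le\ 4\log m+O(1). \tag{4}$$

At $\theta=0$, put $s=\nu x_1+x_2$ and $\sigma=\mu y_1+y_2$. A $2\times2$ block acts as
$$(x_1,x_2;\,y_1,y_2)\mapsto(x_1+\sigma,\ x_2+\nu\sigma;\ y_1+s,\ y_2+\mu s).$$
It conserves both $s$ and $\sigma$. As in (3), even rectangles have Schmidt rank at most $16$.

If all inputs $y$ vanish, two columns restore the inputs $x$, so the bond values have period two in the column index. The same holds with rows and columns exchanged. By linearity, the rotated bit at crossing $(i,j)$ has the form $\xi_{i,\,j\bmod2}(x)+\eta_{i\bmod2,\,j}(y)$. The total phase is therefore
$$\exp\Big[i\theta\sum_{r,r'\in\mathbb Z_2}\Big(\sum_{i\equiv r}(-1)^{\xi_{i,r'}(x)}\Big)\Big(\sum_{j\equiv r'}(-1)^{\eta_{r,j}(y)}\Big)\Big].$$
It depends on $x$ through four integers, each taking at most $m+1$ values. So the Schmidt rank is at most $16(m+1)^4$. If $q\theta\in2\pi\mathbb Z$, only residues modulo $q$ matter, and the rank is at most $16q^4$.

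Conversely, suppose $N<\infty$. By §4, some power $R_\theta^e$ is a scalar. Since $R_\theta|0,0\rangle=e^{i\theta}|0,0\rangle$ and $\det R_\theta=\pm1$, we get $e^{16ie\theta}=\pm1$, so $\theta/\pi$ is rational. The lower bound in (4) now follows from Theorem 2.

Each $E(m,n)$ is continuous in $\theta$, so $N$ is unbounded over the rational angles. Perfect tensors with $v=4$ thus realize infinitely many different plateaus.

## 6 Discussion

We have shown that in a homogeneous dual-unitary channel, a finite limit of $-I_3$ is the logarithm of a total quantum dimension, and it forces the gate to have a Hopf structure. Whether this happens cannot be read from the entanglement of one gate. The two qutrit tensors of §5.1 differ by a one-site unitary, yet they give the largest and the smallest $-I_3$ that perfection allows.

Two limitations remain. First, Theorem 2 takes $n\to\infty$ before $m$. For aligned cuts we prove divergence when $N=\infty$, but no rate. Second, we have not proved the converse of the Corollary. Whether linear recurrence on all rings forces bounded $I_3$ is a Burnside-type question for these Hopf algebras.

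It would also be interesting to treat constrained Hilbert spaces, where the weak Hopf circuits of [5] suggest that irrational quantum dimensions should appear.

## Appendix A. Proof of Theorem 1

### The long rectangle

**Lemma 1.** *For lines $X,Y$, the neutral maps $X\to Y$ are spanned by the maps of lines $zX\to Y$ with $|z|=1$. For each such $z$, these maps form the $z$-eigenspace of*
$$\Phi(f)=v^{-1}\sum_{k,l}\pi_Y(w_{kl})\,f\,\pi_X(w_{kl})^\dagger .$$

*Proof.* The operator $\Phi(f)\otimes1$ is an orthogonal projection of $R_Y(f\otimes1)R_X^\dagger$. So $\Phi$ is a Hilbert–Schmidt contraction. For $|z|=1$, the equation $\Phi(f)=zf$ holds exactly when $R_Y(f\otimes1)=z(f\otimes1)R_X$. Such maps are neutral.

Conversely, let $f$ be neutral, and let $K_i$ run over the monomials of length $n$ in the $w_{kl}$. Since $K_i^*K_j\in\mathcal Q_0$,
$$\Phi^{\dagger n}\Phi^n(f)=v^{-2n}\sum_{i,j}K_i^*K_j\,f\,K_j^*K_i=f .$$
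Thus $\|\Phi^nf\|=\|f\|$ for all $n$. A finite-dimensional contraction is the orthogonal sum of a unitary and an operator whose powers tend to zero. Hence $f$ lies in the unitary part. ∎

Let $\mathcal G_m$ be the algebra of neutral maps of $V^m$. By Lemma 1, a subsequence of $\Phi_m^n$ converges to the orthogonal projection onto $\mathcal G_m$.

Decompose $V^m=\bigoplus_\alpha\mathbb C^{n_\alpha}\otimes\mathbb C^{d_\alpha}$ into charges. The projection has orthogonal Kraus operators $d_\alpha^{-1/2}\,1\otimes|i\rangle\langle j|$. Its Choi state therefore has eigenvalues $n_\alpha/(d_\alpha v^m)$ with multiplicities $d_\alpha^2$. Monotonicity gives
$$\lim_{n\to\infty}\mathrm{tr}\,\rho_{m,n}^2=P_m:=v^{-2m}\sum_\alpha n_\alpha^2,\qquad \mathrm{rank}\,\rho_{m,n}\le\sum_{\alpha\subset V^m}d_\alpha^2. \tag{5}$$

### A random walk on charges

We use the standard operators of a fusion algebra [14]. On the Hilbert space with the charges as orthonormal basis, define for each representation $X$ of $\mathcal Q_0$
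$$\langle\beta|T_X|\alpha\rangle=\frac{\dim\mathrm{Hom}_{\mathcal Q_0}(\beta,X\alpha)}{\dim X}.$$
Then $T_{XY}=T_XT_Y$. Reciprocity gives $T_X^\dagger=T_{\bar X}$ and $\langle1|T_XT_Y|1\rangle=\langle1|T_YT_X|1\rangle$. Counting dimensions gives
$$\sum_\beta d_\beta\langle\beta|T_X|\alpha\rangle=d_\alpha. \tag{6}$$
Applying (6) to $X$ and $\bar X$, the Schur test yields $\|T_X\|\le1$. Also, $T_X$ is a convex combination, with positive weights, of the $T_\gamma$ with $\gamma\subset X$. So a vector fixed by $T_X$ is fixed by each of these $T_\gamma$.

Put $T=T_V$, $M_m=T^{\dagger m}T^m$ and $M'_m=T^mT^{\dagger m}$. These are decreasing sequences of positive contractions, with strong limits $M$ and $M'$. By the cyclic property above,
$$P_{m+k}=\langle1|M_mM'_k|1\rangle .$$
Let $P=\lim P_m$, $\xi=M|1\rangle$ and $\xi'=M'|1\rangle$. Taking limits,
$$\langle1|\xi\rangle=\langle1|\xi'\rangle=\langle\xi|\xi'\rangle=P.$$
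Since $M^2\le M$, we have $\|\xi\|^2\le P$, and likewise $\|\xi'\|^2\le P$. Cauchy–Schwarz then forces $\|\xi\|^2=P$. Hence $\langle1|M-M^2|1\rangle=0$, so $M\xi=\xi$. Because $M\le M_m\le1$, also $M_m\xi=\xi$ for every $m$.

Suppose $P>0$. Let $\mathcal F'$ be the set of charges with $T_\gamma\xi=\xi$. It contains $\mathcal F$, because $M_m=T_{\bar V^mV^m}$. It is closed under taking summands of products. It is closed under conjugation, because a contraction and its adjoint fix the same vectors. For $\gamma\in\mathcal F'$,
$$\langle\gamma|\xi\rangle=d_\gamma\langle1|T_\gamma^\dagger|\xi\rangle=Pd_\gamma>0 .$$
But $\xi=\lim M_m|1\rangle$ is supported on $\mathcal F$. Therefore
$$\mathcal F'=\mathcal F,\qquad \xi=P\sum_{\gamma\in\mathcal F}d_\gamma|\gamma\rangle, \tag{7}$$
and $\|\xi\|^2=P$ gives $N=1/P$.

Conversely, suppose $N<\infty$. Then (6) and Cauchy–Schwarz give $P_m\ge\|M_m|1\rangle\|^2\ge1/N$, so $P>0$. In all cases, therefore, $\mathrm{tr}\,\rho_{m,n}^2\to1/N$.

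If $N=\infty$, the largest eigenvalue of $\rho_{m,n}$ tends to zero and all the entropies diverge.

If $N<\infty$, take $\alpha\subset V^m$. All charges in $\bar V^m\alpha$ lie in $\mathcal F$, so (6) and (7) give $\langle\alpha|T^m|\xi\rangle=d_\alpha/N$. Since $\|T^m\xi\|^2\le1/N$, we obtain
$$\sum_{\alpha\subset V^m}d_\alpha^2\le N. \tag{8}$$
By (5), $\rho_{m,n}$ has rank at most $N$. Its $N$ largest eigenvalues then satisfy
$$\sum_i(\lambda_i-1/N)^2=\mathrm{tr}\,\rho_{m,n}^2-1/N\longrightarrow0.$$
Finally, $\mathcal Q_0$ maps onto $H$ by the density theorem. The kernel is a Hopf \*-ideal because $\mathcal F$ contains the trivial charge and is closed under products and conjugation. ∎

## Appendix B. Proof of Theorem 2

Since $E(m,\infty)\ge-\log P_m$, it suffices to prove $P_m=O(m^{-1/2})$. Let $\mathcal E_k$ be the set of charges occurring in powers of $V^k\bar V^k$. These sets increase with $k$, and each is closed under products and conjugation.

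**Case 1: no $\mathcal E_k$ contains all the charges of $\bar VV$.** Start from $\gamma_0=1$. Choose $\gamma_{j+1}\subset\bar V\gamma_jV$ with probability proportional to multiplicity times dimension. Then $P_m=\Pr(\gamma_m=1)$. By reciprocity, this event requires $\gamma_j\subset V^{m-j}\bar V^{m-j}$, so it requires $\gamma_j\in\mathcal E_m$ for every $j\le m$.

For any $\gamma$, some charge $\beta\subset\bar V\gamma V$ lies outside $\mathcal E_m$. Otherwise the inclusion $\bar VV\subset(\bar V\bar\gamma V)(\bar V\gamma V)$ would contradict our assumption. Since $\gamma\subset V\beta\bar V$, we have $d_\beta\ge d_\gamma/v^2$, so $\beta$ is chosen with probability at least $v^{-4}$. Thus $P_m\le(1-v^{-4})^m$.

**Case 2: some $\mathcal E_k$, with $k\ge1$, contains them.** Put $Y=V^k\bar V^k$. We have
$$\bar VY^rV\subset(\bar VYV)^r,\qquad \bar VYV=(\bar VV)(V^{k-1}\bar V^{k-1})(\bar VV).$$
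So $\mathcal E_k$ is preserved by $\gamma\mapsto\bar V\gamma V$. It therefore contains $\mathcal F$ and is infinite.

Join $\alpha$ to $\beta$ when $\beta\subset Y\alpha$. This graph is undirected and locally finite. Each component is infinite, because every member of $\mathcal E_k$ occurs in $\beta\bar\alpha$ for some $\beta$ in the component of $\alpha$. We can now use the classical Nash inequality argument for infinite graphs (see [15]).

Put $g_\alpha=\langle\alpha|T^{\dagger m}|1\rangle/d_\alpha$. This function is nonnegative and finitely supported, with $\sum d_\alpha^2g_\alpha=1$ and $\sum d_\alpha^2g_\alpha^2=P_m$. In particular $P_m\le\max g$. By (6),
$$P_m-P_{m+k}=\tfrac12\sum_{\alpha,\beta}d_\alpha d_\beta\langle\beta|T_Y|\alpha\rangle(g_\alpha-g_\beta)^2 ,$$
and each edge has weight at least $v^{-2k}$. Telescope $g^2$ along an infinite self-avoiding path that starts at the maximum of $g$. Cauchy–Schwarz gives
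$$P_m^2\le\max g^2\le2v^k\,(P_m-P_{m+k})^{1/2}P_m^{1/2}.$$
By convexity of $x^{-2}$,
$$P_{m+k}^{-2}-P_m^{-2}\ge2P_m^{-3}(P_m-P_{m+k})\ge\tfrac12v^{-2k}.$$
Iterating gives $P_m=O(m^{-1/2})$. ∎

## Appendix C. Proof of Theorem 3

### Rigidity of phases

Call the gate *normalized* if $\det R_Y=1$ for every irreducible line $Y\subset V$.

**Lemma 2.** *Suppose the gate is normalized and $N<\infty$.*

1. *$\det R_Y$ is a root of unity for every irreducible line $Y$ in any $V^m$ or $\bar V^mV^m$.*
2. *The lines $Z_m=\bar V^mV^m$ contain only finitely many irreducible lines in total, up to isomorphism.*
3. *For some integer $q$, all unimodular eigenvalues of all the $\Phi_m$ are $q$-th roots of unity.*

The proof averages a cocycle over the regular representation, as in Ocneanu rigidity [16].

*Proof of (1).* Fix any group homomorphism $\ell:U(1)\to\mathbb R$, not necessarily continuous. For a line $X$, let $h_X$ act on each irreducible line $Y\subset X$ as the scalar $\ell(\det R_Y)/(v\dim Y)$. Then $h$ commutes with maps of lines, $h_{zX}=h_X+\ell(z)$, and $h_V=0$. The normalized trace of $h_X$ is $\ell(\det R_X)/(v\dim X)$, which is additive under products. Define
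$$c_{X,Y}=h_{XY}-h_X\otimes1-1\otimes h_Y .$$
We will show that $c_{X,V}=0$, using three properties.

(a) The family $c_{X,Y}$ commutes with neutral maps in the variable $Y$. For a map of lines $zY\to Y'$, the two shifts by $\ell(z)$ cancel. Such maps span the neutral maps by Lemma 1.

(b) We have $\tau_Yc_{X,Y}=0$. We may assume $X$ is irreducible. The partial trace is a contraction with $\Omega\in Y\bar Y$, so it is a map of lines and hence a scalar. That scalar vanishes by additivity of the trace.

(c) We have $c_{X,V}=\tau_Zc_{X,VZ}$ for every line $Z$. To see this, apply $\tau_Z$ and (b) to the identity
$$c_{X,V}\otimes1+c_{XV,Z}=c_{X,VZ}+1\otimes c_{V,Z}.$$

Since $Z_k\subset Z_{k+1}$, some $Z_{k_0}$ contains all of $\mathcal F$. By (a) and the double commutant theorem, $c_{X,VZ_{k_0}}$ is the image of an element $c\in\mathrm{End}(X)\otimes\mathcal Q_0$. Every $VZ_k$ is spanned by images of neutral maps from $VZ_{k_0}$. So the same element $c$ represents $c_{X,VZ_k}$ for all $k$.

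By (7), the normalized character of $Z_k$ on $\mathcal Q_0$ converges to $\psi=N^{-1}\sum_{\gamma\in\mathcal F}d_\gamma\,\mathrm{tr}_\gamma$. Hence (c) gives
$$c_{X,V}=(\mathrm{id}\otimes\pi_V\otimes\psi)(\mathrm{id}\otimes\Delta)(c).$$
The normalized regular character $\psi$ is the Haar state of $H$, meaning that $(\mathrm{id}\otimes\psi)\Delta x=\psi(x)1$ for $x\in H$ [17].

Take $x\in\mathcal Q_0$ and put $x'=(\mathrm{id}\otimes\psi)\Delta x$. Since $\bar VV$ is a representation of $H$, coassociativity and the Haar property give $\pi_{V\bar VV}(x')=\pi_V(x')\otimes1\otimes1$. The map $y\mapsto\Omega\otimes y$ intertwines $V$ with $V\bar VV$, so
$$\big[(\pi_V(x')\otimes1)\Omega\big]\otimes y=\Omega\otimes\pi_V(x')y\qquad\text{for all }y\in V.$$
This forces $\pi_V(x')$ to be a scalar. Thus $c_{X,V}=b\otimes1$ for some $b$, and (b) gives $b=0$.

It follows that $h_{XV^m}=h_X\otimes1$. Taking $X=\mathbf 1$ gives $h_{V^m}=0$. Taking $X=\bar V^m$ gives $h_{Z_m}=h_{\bar V^m}\otimes1$. This operator annihilates the maximally entangled vector $\Omega$, so it is zero.

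Therefore $\ell(\det R_Y)=0$ for every $\ell$ and every $Y$ in the statement. Since $\mathbb R$ is divisible, any element of infinite order is sent to $1$ by some $\ell$. This proves (1).

*Proof of (2).* Let $Y_1,\dots,Y_r$ be the irreducible lines in $Z_{k_0}$. Any irreducible line $Y\subset Z_m$ shares a charge with some $Y_j$. By Lemma 1, $Y\cong zY_j$, and by (1), $z$ is a root of unity.

Choose such a phase for each irreducible summand of $\bar VZ_{k_0}V$, and let $\Lambda$ be the finite group that these phases generate. Since $Z_{m+1}=\bar VZ_mV$, induction shows that every irreducible summand of every $Z_m$ is some $zY_j$ with $z\in\Lambda$.

*Proof of (3).* If $z$ is a unimodular eigenvalue of $\Phi_m$, then $z\mathbf 1\subset Z_m$ by Lemma 1 and reciprocity. Now apply (1) and (2). ∎

### Constructing the Hopf algebra

Commuting one-site unitaries do not change $E$, so the gates described in Theorem 3 have bounded $E$ by §2.3.

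Conversely, suppose $E$ is bounded, so that $N<\infty$. Every construction above has a mirror version with $V$ and $W$ exchanged. By Theorem 1, the mirror version has the same $N$. Denote the mirror channels by $\Psi_n$ and their algebras of neutral maps by $\mathcal G'_n$.

Multiplying each irreducible summand of $W$ by a phase makes the gate mirror-normalized. This amounts to dividing by a commuting unitary $1\otimes u'$. By Lemma 2, all unimodular eigenvalues of the $\Psi_n$ are then $q$-th roots of unity. Next, normalize the gate by dividing by a commuting unitary $u\otimes1$. This second step does not change the $\Psi_n$. Call the result $R_0$, and work with it from now on.

We first show that some power of $V$ contains the trivial line. By Theorem 1, there is a multiple $p$ of $q$ such that, for all large $n$, the Choi state $\rho'$ of $\Psi_n^p$ has exactly $N$ nonzero eigenvalues, each at least $1/(2N)$.

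By Lemma 1, the Kraus operators of $\Psi_n^p$ commute with $\mathcal G'_n$, since $q$ divides $p$. The commutant of $\mathcal G'_n$ has dimension at most $N$ by (8), and the Kraus operators span a space of dimension $N$. So they span the commutant, which contains the identity. Thus the unit vector $\Omega$ lies in the support of $\rho'$. With $\Theta=\tau_WR_0^{p,1}$, we get
$$\frac1{2N}\le\langle\Omega|\rho'|\Omega\rangle=v^{-p}\,\|\tau_{W^n}R_0^{p,n}\|_2^2=v^{-p}\,\|\Theta^n\|_2^2 .$$

Since this holds for all large $n$, the contraction $\Theta$ has an eigenvector $y$ with a unimodular eigenvalue $z$. Now $\Theta$ is the average of the contractions $\pi_{V^p}(w_{kk})$, so each of them sends $y$ to $zy$. Unitarity then gives $R_0^{p,1}(y\otimes|k\rangle)=z\,y\otimes|k\rangle$ for every $k$. In other words, $z\mathbf 1\subset V^p$. By Lemma 2(1), $z$ is a root of unity. Replacing $p$ by a multiple gives $\mathbf 1\subset V^p$.

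It follows that $V^{kp}\subset\bar V^{kp}V^{kp}$ for all $k$. By Lemma 2(2), the lines $V^{kp}$ contain finitely many irreducible lines in total. The same is then true of the lines $V^{kp}V^r$ with $0\le r<p$, that is, of all powers of $V$.

Let $\phi:\mathcal Q\to K$ be the quotient acting on this finite set of lines. The set contains $\mathbf 1$ and is closed under products, so $K$ is a finite-dimensional C\*-bialgebra. The map $\phi$ has convolution inverse $\phi\circ\mathcal S$. It also lies in the finite-dimensional convolution subalgebra of maps that factor through $K$, so its inverse lies there too. Hence the antipode descends to $K$, and $R_0$ is a Hopf gate.

Finally, if the gate is perfect, its blocks span all operators on either mover. Since $u$ and $u'$ commute with these blocks, they are scalars. ∎
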